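\documentclass[final]{siamltex}
\usepackage{amsmath}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Weighting Method for Nonconvex Multiobjective Optimal Control Problems: A Logarithmic Error Bound under Bounded Oscillation of the Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighting method determines only the convex hull of the set of costs dominated by the Pareto optimal set. This paper bounds the Hausdorff distance between that set and its convex hull. Consider an optimal control problem with $p$ objectives, horizon $T$, and running cost bounded by $M$. Let $D>0$ bound the difference between the values of any normalized weighted problem at two states reachable at the same time. We prove that the distance is $O(p^4D\log(2+MT/D))$. The data may depend on time, the state may be constrained, and no convexity, regularity, or controllability is assumed. This accuracy is attained by concatenating $O(p^4\log(2+MT/D))$ arcs, each optimal for a weighted problem up to an arbitrarily small tolerance. The logarithm cannot be removed: for one planar autonomous Lipschitz system with two objectives and $D\le2$, the distance is at least $(1-o(1))\log T$ from an initial state depending on $T$. We also consider autonomous problems whose averaged weighted values converge uniformly, at the rate $1/T$, to a limit independent of the state. For these, the averaged sets converge at the rate $(\log T)/T$, which is optimal.
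\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{THE WEIGHTING METHOD FOR NONCONVEX PROBLEMS}{THE WEIGHTING METHOD FOR NONCONVEX PROBLEMS}

\section{Introduction}

The simplest way to treat an optimal control problem with $p$ objectives is to minimize weighted sums of them. Each weighted problem is an ordinary optimal control problem on the original state space. If $Y$ is the set of attainable costs and $P$ is the ordering cone, this \emph{weighting method} determines the closed convex hull of $Y+P$. It is therefore exact when $Y+P$ is convex \cite{SNT}, as happens for linear-quadratic problems \cite{JSS}. Otherwise it can miss whole portions of the Pareto optimal set, and it can suggest compromises that no trajectory achieves. The objective of this paper is to find how large this error can be, in terms of information that the weighting method itself supplies.

Methods designed for the nonconvex case give up weighted sums. Guigue \cite{Guigue} identifies the epigraph of the set-valued return function with a viability kernel, and approximates it by storing a finite Pareto optimal set at every grid point. Kumar and Vladimirsky \cite{KV} and D\'esilles and Zidani \cite{DZ} add costs to the state and solve a Hamilton--Jacobi equation in higher dimension. Kaya and Maurer \cite{KM} use a nonlinear scalarization. For general multiobjective minimization problems, the guarantees available for weighted sums are multiplicative, with factors depending on $p$ \cite{BRTV}. In optimal control, such a guarantee allows an error proportional to the horizon $T$.

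Better estimates are known in three situations. First, when the decisions made at different times do not interact, $Y$ is convex by Lyapunov's theorem \cite{Aumann}. In discrete time it is nearly convex by the Shapley--Folkman theorem \cite{Starr,AE}. Second, for autonomous systems whose long-run values do not depend on the initial state, averaging theory shows that $Y/T$ has a convex limit \cite{Grammel,GL}. The usual argument concatenates blocks of equal length $\ell$. It loses a constant at each junction and a term of order $\ell$ in rounding, so it gives at best an error of order $\sqrt T$ for $Y$. Third, for periodic metrics, Burago \cite{Burago} obtained a bounded error by cutting and rearranging a curve. Tran and Yu \cite{TY} used his lemma for coercive convex Hamilton--Jacobi equations, removing a logarithm from an estimate of Cooperman \cite{Cooperman}. These last results rely on the possibility of steering the state to the beginning of a prescribed arc.

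In this paper, we assume neither independence, nor autonomy, nor any possibility of steering. We use a single number $D$, the largest difference between the values of a normalized weighted problem at two states reachable at the same time. Let $G$ be the Hausdorff distance between $Y+P$ and its convex hull, and let $M$ bound the running cost. Our main result (Theorem \ref{th:main} and Corollary \ref{cor:gap}) is that, for $D>0$,
\begin{equation}\label{eq:intro}
G\le 664\,p^4\,D\,\log_2\Big(2+\frac{4MT}{D}\Big),
\end{equation}
and that $G=0$ if $D=0$. This is a stable form of Lyapunov's theorem for decisions that interact through a state. The proof also shows that the weighting method, restarted a logarithmic number of times, matches every point of the convex hull with this accuracy. In particular, it matches every Pareto optimal element. The order $\log T$ is the true one, already for a planar system satisfying the assumptions of \cite{Guigue}. The estimate is informative only when $D$ is small compared with $MT$, as for long horizons with bounded $D$. We do not determine the best power of $p$, which we show to lie between $1$ and $4$.

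The difficulty is that a small $D$ constrains only the convex hulls of the sets of future costs. After each decision, the arcs that are actually available may change completely, so a concatenation cannot be planned in advance. We proceed forward in time. At each restart, we write the best convexified plan as a mixture of true trajectories, and we follow the one that is the first to use up a fixed amount of the remaining freedom. The freedom used is of first order in the spread of these trajectories. The error committed is of second order, as in Blackwell's approachability argument \cite{Blackwell}. Both are measured in a basis of weights, which is changed only when its determinant can be doubled. This device comes from the barycentric spanners of Awerbuch and Kleinberg \cite{AK}; see also \cite{APS}. The number of doublings gives the logarithm.

The paper is organized as follows. The problem is described in \S\ref{s:P}, and the weighting method in \S\ref{s:W}. In \S\ref{s:arc}, we construct one arc. In \S\ref{s:algo}, we assemble the arcs and prove (\ref{eq:intro}). Autonomous problems and controllable problems are treated in \S\ref{s:long}. The lower bounds are proved in \S\ref{s:ex}, and \S\ref{s:con} concludes.

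\section{A multiobjective finite-horizon optimal control problem}\label{s:P}

Let $\|\cdot\|$ be any norm on $\R^p$, let $\|\cdot\|_*$ be its dual norm, and let $|\cdot|$ be the Euclidean norm. Distances, including the Hausdorff distance $d_H$, refer to $\|\cdot\|$. We write $\co$ for the convex hull and $\cl$ for the closure.

Fix a horizon $T>0$, a control space $U\subset\R^m$, constraint sets $\Omega(t)\subset\R^n$, and an initial state $x_0$. A \emph{process} $\gamma$ consists of a measurable control $u_\gamma:[0,T]\to U$ and an absolutely continuous trajectory $x_\gamma$ such that
\[
\dot x_\gamma(t)=f(t,x_\gamma(t),u_\gamma(t))\ \text{ a.e.},\qquad x_\gamma(0)=x_0,\qquad x_\gamma(t)\in\Omega(t)\ \text{ for all }t .
\]
We assume that at least one process exists. The running cost $L$ is a Borel function with values in $\R^p$ satisfying $\|L\|\le M$. Set
\[
J(s,t;\gamma)=\int_s^tL(r,x_\gamma(r),u_\gamma(r))\,dr,\qquad J(\gamma)=J(0,T;\gamma).
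\]
Let $X(t)$ be the set of the states $x_\gamma(t)$, where $\gamma$ ranges over all processes. For $x\in X(t)$, the objective space is
\[
Y(t,x)=\{J(t,T;\gamma):\ x_\gamma(t)=x\}.
\]
It is nonempty and bounded, but need not be closed. We write $Y=Y(0,x_0)$.

A \emph{continuation of $\gamma$ at $t$} is a process that coincides with $\gamma$ on $[0,t]$. Two processes that pass through the same state at time $t$ can be concatenated there. Hence the costs on $[t,T]$ of the continuations of $\gamma$ at $t$ are exactly the elements of $Y(t,x_\gamma(t))$. No other property of the dynamics is used in the proof of (\ref{eq:intro}).

\section{Multiobjective optimization and the weighting method}\label{s:W}

Let $P\subset\R^p$ be a closed convex cone with $P\cap(-P)=\{0\}$. The Pareto optimal set $V(t,x)$ consists of the elements $y\in\cl\,Y(t,x)$ for which $y-P$ contains no other element of $\cl\,Y(t,x)$. The map $V$ is the set-valued return function of \cite{Guigue}. Compact sets are externally stable \cite{SNT}, so that
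\[
V(t,x)+P=\cl\,Y(t,x)+P .
\]
The usual Pareto order corresponds to $P=\R^p_+$. The choice $P=\{0\}$ is allowed, and gives statements about the whole objective space.

The set of \emph{weights} is
\[
\Lambda=\{\lambda\in\R^p:\ \|\lambda\|_*\le1,\ \lambda\cdot d\ge0\text{ for all }d\in P\}.
\]
It is compact and convex, contains $0$, and spans $\R^p$ because $P$ is pointed. For a nonempty compact convex set $K$, the minimax theorem gives
\begin{equation}\label{eq:dist}
\dist(z,K+P)=\max_{\lambda\in\Lambda}\ \min_{y\in K}\ \lambda\cdot(y-z).
\end{equation}
The value function of the weighted problem is
\[
v(t,x,\lambda)=\inf\{\lambda\cdot y:\ y\in Y(t,x)\}.
\]
By (\ref{eq:dist}), knowing $v(t,x,\cdot)$ amounts to knowing $\co(\cl\,Y(t,x))+P$.

\begin{definition}
The oscillation $D$ and the gap $G$ of the problem are
\[
D=\sup_{t\in[0,T]}\ \sup_{x,x'\in X(t)}\ \max_{\lambda\in\Lambda}|v(t,x,\lambda)-v(t,x',\lambda)|,
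\qquad
G=\sup_{z\in\co(\cl\,Y)}\dist(z,Y+P).
\]
\end{definition}

Thus $G$ is the Hausdorff distance between $V(0,x_0)+P$ and its convex hull. For the supremum norm and $P=\R^p_+$, the inequality $\dist(z,J(\gamma)+P)\le\epsilon$ means that $J_k(\gamma)\le z_k+\epsilon$ for every $k$.

\begin{definition}
An interval $[s,t]$ is a weighted arc of $\gamma$, with tolerance $\eta\ge0$, if there are $\lambda\in\Lambda$ with $\|\lambda\|_*=1$ and a continuation $\gamma'$ of $\gamma$ at $t$ such that
\[
\lambda\cdot J(s,T;\gamma')\le v(s,x_\gamma(s),\lambda)+\eta .
\]
\end{definition}

In other words, one solves a weighted problem from the current state at time $s$ and follows its solution until time $t$. No intermediate state is prescribed.

\begin{lemma}\label{lem:ext}
Let $Z\subset\R^p$ be compact and let $\bar y\in\co\,Z$. Then $\bar y\in\sum_i\alpha_iy_i+P$ for a finite convex combination with all $\alpha_i>0$, in which each $y_i\in Z$ minimizes over $Z$ some weight of dual norm one.
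\end{lemma}

\begin{proof}
The closed convex set $K=\co\,Z+P$ has recession cone $P$, so it contains no line. Therefore $K$ is the sum of $P$ and the convex hull of the extreme points of $K$ \cite[Theorem 18.5]{Rock}. A point $y+d$ with $y\in\co\,Z$ and $d\in P\setminus\{0\}$ is the midpoint of $y$ and $y+2d$. Hence an extreme point of $K$ lies in $\co\,Z$, and then in $Z$. It is not interior to $K$, so it minimizes over $K$ some $\lambda$ with $\|\lambda\|_*=1$. This $\lambda$ is bounded below on $P$, and so belongs to $\Lambda$.
\end{proof}

\section{Construction of one arc}\label{s:arc}

In this section and the next, we fix a target $z\in\co(\cl\,Y)$, a number $\delta>0$ with $\delta\ge D$, and a tolerance $\eta\in(0,\delta/2]$. We choose $h>0$ such that $T/h$ is an integer and $2Mh\le\delta$. The multiples of $h$ in $[0,T]$ are called \emph{grid times}.

For a process $\gamma$ and a time $t$, define on $\Lambda$ the function
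\begin{equation}\label{eq:g}
g_{t,\gamma}(\lambda)=\lambda\cdot(J(0,t;\gamma)-z)+v(t,x_\gamma(t),\lambda)=\inf_{\gamma'}\ \lambda\cdot(J(\gamma')-z),
\end{equation}
where $\gamma'$ ranges over the continuations of $\gamma$ at $t$. This function is concave and continuous, and it depends only on the restriction of $\gamma$ to $[0,t]$. By (\ref{eq:dist}), its maximum is the error that would remain if the continuations could be mixed freely. Our aim is to reach time $T$ while keeping this maximum small.

\begin{proposition}\label{prop:g}
The following properties hold on $\Lambda$.
\begin{itemize}
\item[(a)] $-2MT\|\lambda\|_*\le g_{0,\gamma}(\lambda)\le0$, and $\max g_{T,\gamma}=\dist(z,J(\gamma)+P)$.
\item[(b)] For all $t,\gamma,\gamma'$, there is $e\in\R^p$ such that $|g_{t,\gamma}(\lambda)-g_{t,\gamma'}(\lambda)-\lambda\cdot e|\le\delta$ for all $\lambda$.
\item[(c)] $g_{t,\gamma}$ is nondecreasing in $t$, and $g_{t+h,\gamma}\le g_{t,\gamma}+2\delta$.
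\end{itemize}
\end{proposition}

\begin{proof}
Property (a) follows from $z\in\co(\cl\,Y)$, the bound on $L$, and (\ref{eq:dist}). By the definition of $D$, property (b) holds with $e=J(0,t;\gamma)-J(0,t;\gamma')$. The set of continuations shrinks as $t$ increases, which gives the monotonicity. Finally, let $\gamma'$ be a continuation of $\gamma$ at $t$. At time $t+h$, the above vector $e$ has norm at most $2Mh\le\delta$. Hence
\[
\lambda\cdot(J(\gamma')-z)\ge g_{t+h,\gamma'}(\lambda)\ge g_{t+h,\gamma}(\lambda)-2\delta ,
\]
and we take the infimum over $\gamma'$.
\end{proof}

A \emph{frame} is an invertible matrix $B$ whose columns $\mu_1,\dots,\mu_p$ belong to $\Lambda$. Set $\sigma=81p^2\delta$. For a continuous function $g$ on $\Lambda$, define
\[
\Psi_B(g)=\max_{\lambda\in\Lambda}\big(g(\lambda)-\sigma|B^{-1}\lambda|^2\big),\qquad S_B(g)=\sum_{k=1}^pg(\mu_k).
\]
Both quantities are nondecreasing in $g$. The first is a regularized version of $\max g$ and measures the error. The second measures the freedom that has been used. The next proposition shows that the average $S_B/p$ can be made to grow twice as fast as $\Psi_B$.

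\begin{proposition}\label{prop:arc}
Let $B$ be a frame, $\gamma$ a process, and $s<T$ a grid time. There are a continuation $\gamma'$ of $\gamma$ at $s$ and a grid time $t>s$ such that:
\begin{itemize}
\item[(i)] $[s,T]$ is a weighted arc of $\gamma'$ with tolerance $\eta$, and with tolerance $0$ if $Y(s,x_\gamma(s))$ is closed;
\item[(ii)] $\Psi_B(g_{t,\gamma'})\le\Psi_B(g_{s,\gamma})+6\delta$;
\item[(iii)] $t=T$, or $S_B(g_{t,\gamma'})\ge S_B(g_{s,\gamma})+12p\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $g=g_{s,\gamma}$. Let $Z$ be the closure of the set of vectors $J(\gamma')-z$, where $\gamma'$ ranges over the continuations of $\gamma$ at $s$. Then $g(\lambda)=\min_{y\in Z}\lambda\cdot y$.

First, we select finitely many candidates. The function $\lambda\cdot y-\sigma|B^{-1}\lambda|^2$ is concave in $\lambda$ and affine in $y$, so it has a saddle point $(\hat\lambda,\bar y)$ on $\Lambda\times\co\,Z$. The saddle value is $\Psi_B(g)$, and $\hat\lambda\cdot\bar y=g(\hat\lambda)$. Expanding the quadratic function of $\lambda$ about its maximizer $\hat\lambda$ on the convex set $\Lambda$ gives
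\begin{equation}\label{eq:strong}
\lambda\cdot\bar y-\sigma|B^{-1}\lambda|^2\le\Psi_B(g)-\sigma|B^{-1}(\lambda-\hat\lambda)|^2,\qquad\lambda\in\Lambda .
\end{equation}
Apply Lemma \ref{lem:ext} to $\bar y$. We have $\sum_j\alpha_j\lambda\cdot y_j\le\lambda\cdot\bar y$ on $\Lambda$. Since $\hat\lambda\cdot y_j\ge g(\hat\lambda)$ and $\alpha_j>0$, it follows that $\hat\lambda\cdot y_j=g(\hat\lambda)$ for every $j$. Choose continuations $\gamma_j$ of $\gamma$ at $s$ with $\|J(\gamma_j)-z-y_j\|\le\eta$. If $Y(s,x_\gamma(s))$ is closed, choose them with $J(\gamma_j)-z=y_j$. Each $\gamma_j$ satisfies (i). Moreover, for $r\in[s,T]$,
\begin{equation}\label{eq:sandwich}
g(\lambda)\le g_{r,\gamma_j}(\lambda)\le\lambda\cdot y_j+\eta,\qquad\lambda\in\Lambda .
\end{equation}

Second, we choose among the candidates. Let $t$ be the first grid time after $s$ at which
\[
S_B(g_{t,\gamma_i})\ge S_B(g)+12p\delta
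\]
for some $i$, and fix such an $i$. If there is no such time, let $t=T$ and $i=1$. Then $\gamma'=\gamma_i$ satisfies (iii).

Third, we prove (ii). Write $g_j=g_{t-h,\gamma_j}$ and $\bar g=\sum_j\alpha_jg_j$. By (\ref{eq:sandwich}),
\begin{equation}\label{eq:bar}
\bar g(\lambda)\le\lambda\cdot\bar y+\eta,\qquad g_i(\hat\lambda)-\bar g(\hat\lambda)\le\eta .
\end{equation}
Averaging Proposition \ref{prop:g}(b) over $j$ gives a vector $e$ such that
\begin{equation}\label{eq:e}
|g_i(\lambda)-\bar g(\lambda)-\lambda\cdot e|\le\delta,\qquad\lambda\in\Lambda .
\end{equation}
In particular, $\hat\lambda\cdot e\le\delta+\eta$.

Let $a_j\in\R^p$ have the components $g_j(\mu_k)-g(\mu_k)$. These are nonnegative. By the choice of $t$, their sum is less than $12p\delta$ for \emph{every} $j$. The same is then true of $\bar a=\sum_j\alpha_ja_j$. Hence
\[
|a_i-\bar a|^2\le|a_i|^2+|\bar a|^2\le2(12p\delta)^2 .
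\]
Taking $\lambda=\mu_1,\dots,\mu_p$ in (\ref{eq:e}), we obtain
\[
|B^{\top}e|\le12\sqrt2\,p\delta+\sqrt p\,\delta\le18p\delta .
\]
Now let $\lambda\in\Lambda$ and put $\rho=|B^{-1}(\lambda-\hat\lambda)|$. By (\ref{eq:bar}) and (\ref{eq:e}),
\[
g_i(\lambda)\le\lambda\cdot\bar y+(\lambda-\hat\lambda)\cdot e+2\delta+2\eta\le\lambda\cdot\bar y+18p\delta\rho+3\delta .
\]
Together with (\ref{eq:strong}), this gives
\[
g_i(\lambda)-\sigma|B^{-1}\lambda|^2\le\Psi_B(g)+\delta(18p\rho-81p^2\rho^2)+3\delta\le\Psi_B(g)+4\delta .
\]
Thus $\Psi_B(g_{t-h,\gamma'})\le\Psi_B(g)+4\delta$, and (ii) follows from Proposition \ref{prop:g}(c).
\end{proof}

The quantity $\Psi_B(g)$ is useful only while it stays close to $\max g$. We say that $B$ \emph{fits} $g$ if
\[
\max g\le\Psi_B(g)+4p\sigma .
\]

\begin{proposition}\label{prop:frame}
If $B$ does not fit $g$, there is a frame $B'$ that fits $g$ and satisfies $|\det B'|\ge2|\det B|$ and $S_{B'}(g)\ge S_B(g)$.
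\end{proposition}

\begin{proof}
Let $\lambda^*$ maximize $g$, and let $\beta=B^{-1}\lambda^*$. Since $\Psi_B(g)\ge\max g-\sigma|\beta|^2$, we have $|\beta|^2>4p$. Hence $|\beta_k|>2$ for some $k$. Obtain $B'$ from $B$ by replacing $\mu_k$ with $\lambda^*$. Then $\det B'=\beta_k\det B$, and $S_{B'}(g)\ge S_B(g)$ because $g(\lambda^*)\ge g(\mu_k)$. Finally, $|B'^{-1}\lambda^*|=1$, so $\Psi_{B'}(g)\ge\max g-\sigma$.
\end{proof}

\section{A general reweighting algorithm}\label{s:algo}

We now alternate the two constructions of \S\ref{s:arc}. The optimization problems that occur in them are concave maximizations in $p$ variables, and one evaluation of their objective is one weighted problem. The objective space is never discretized.

\medskip
\noindent\textbf{Algorithm 1}

\smallskip
\noindent\textbf{Initialization.} Let $B^*$ be a frame that maximizes $|\det|$. Set $\theta=\delta/(\delta+2MT)$, $B=\theta B^*$, and $s=0$. Let $\gamma$ be any process.

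\smallskip
\noindent\textbf{Main loop.} Repeat the following steps until $s=T$.
\begin{description}
\item[1] Obtain $\gamma'$ and $t$ from Proposition \ref{prop:arc}.
\item[2] Let $t'$ be the first grid time in $(s,t]$ at which $B$ does not fit $g_{t',\gamma'}$. If there is none, let $t'=t$.
\item[3] Set $\gamma=\gamma'$ and $s=t'$.
\item[4] If $B$ does not fit $g_{s,\gamma}$, replace it with the frame $B'$ of Proposition \ref{prop:frame}.
\end{description}
\medskip

\begin{theorem}\label{th:main}
Under the assumptions of \S\ref{s:P} and \S\ref{s:W}, let $\delta>0$ satisfy $\delta\ge D$, and set
\[
H=p^4\log_2\Big(2+\frac{4MT}{\delta}\Big).
\]
For every $z\in\co(\cl\,Y)$ and every $\eta>0$, there is a process $\gamma$ such that
\[
\dist(z,J(\gamma)+P)\le664\,H\delta ,
\]
and such that $[0,T]$ is the union of at most $57H$ consecutive weighted arcs of $\gamma$ with tolerance $\eta$. If all the sets $Y(t,x)$ are closed, the tolerance can be taken to be $0$.
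\end{theorem}

\begin{proof}
We may assume that $\eta\le\delta/2$, and we run Algorithm 1. Each iteration advances $s$ by at least $h$, so the algorithm stops after some number $N$ of iterations. Each iteration adds one weighted arc, which later iterations do not modify. Let $\gamma$ be the final process and put
\[
E=\max g_{T,\gamma}=\dist(z,J(\gamma)+P).
\]
Let $R$ be the number of iterations in which the frame is replaced. Let $N_1$ be the number of the other iterations that end before $T$. Then $N\le N_1+R+1$.

We follow the current values of $\det B$, $S_B(g_{s,\gamma})$, and $\Psi_B(g_{s,\gamma})$. By Proposition \ref{prop:g}(a), we have initially $\max g_{0,\gamma}=\Psi_B=0$ and $S_B\ge-2MT\theta p\ge-p\delta$. In particular, the initial frame fits. By Step 4, the frame also fits at the end of every iteration.

First, each replacement at least doubles $|\det B|$. This number starts at $\theta^p|\det B^*|$ and cannot exceed $|\det B^*|$. Hence $R\le p\log_2(1/\theta)$, and
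\begin{equation}\label{eq:R}
p^3(R+1)\le H .
\end{equation}

Second, $S_B$ never decreases, by Propositions \ref{prop:g}(c) and \ref{prop:frame}. In each iteration counted by $N_1$ we have $t'=t<T$, so $S_B$ increases by at least $12p\delta$. Its final value is at most $pE$. Therefore
\begin{equation}\label{eq:N}
12\delta N_1\le E+\delta .
\end{equation}

Third, Step 3 increases $\Psi_B$ by at most $6\delta$, since $t'\le t$. Suppose that the frame is then replaced. The old frame fits $g_{t'-h,\gamma'}$, so Proposition \ref{prop:g}(c) gives
\[
\Psi_{B'}(g_{t',\gamma'})\le\max g_{t',\gamma'}\le\max g_{t'-h,\gamma'}+2\delta\le\Psi_B(g_{t',\gamma'})+4p\sigma+2\delta .
\]
Since the final frame fits $g_{T,\gamma}$, we obtain
\[
E\le6\delta N+R(4p\sigma+2\delta)+4p\sigma\le6\delta N_1+(R+1)(4p\sigma+8\delta)-2\delta .
\]
Now $4p\sigma+8\delta\le332p^3\delta$, and $6\delta N_1\le(E+\delta)/2$ by (\ref{eq:N}). It follows that
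\[
E+\delta\le664p^3(R+1)\delta\le664H\delta .
\]
Finally, (\ref{eq:R}) and (\ref{eq:N}) give $N\le(664/12+1)H\le57H$.
\end{proof}

\begin{corollary}\label{cor:gap}
If $D>0$, then \emph{(\ref{eq:intro})} holds. If $D=0$, then $V(0,x_0)+P$ is convex.
\end{corollary}

\begin{proof}
Take $\delta=D$ in the first case, and let $\delta\to0$ in the second.
\end{proof}

The gap also controls Lagrangian duality for problems with integral constraints. Take the supremum norm and $P=\R^p_+$. Let $J^*$ be the infimum of $J_1(\gamma)$ subject to $J_k(\gamma)\le b_k$ for $k\ge2$, and let
\[
d^*=\sup_{\omega_2,\dots,\omega_p\ge0}\ \inf_\gamma\Big(J_1(\gamma)+\sum_{k\ge2}\omega_k(J_k(\gamma)-b_k)\Big).
\]

\begin{corollary}
Suppose that some process $\gamma_0$ satisfies $J_k(\gamma_0)\le b_k-a$ for all $k\ge2$, where $a>G$. Then
\[
0\le J^*-d^*\le G\,(1+2MT/a).
\]
In particular, the duality gap is $O(\log T)$ if $p$, $M$, $D$, and $T/a$ remain bounded as $T\to\infty$.
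\end{corollary}

\begin{proof}
By the minimax theorem, $d^*$ is the minimum of $z_1$ over the points $z\in\co(\cl\,Y)$ with $z_k\le b_k$ for $k\ge2$. Let $z$ be a minimizer, let $G<G'\le a$, and put $z'=(1-G'/a)z+(G'/a)J(\gamma_0)$. Some process satisfies $J_k(\gamma)\le z'_k+G'$ for all $k$. It meets the constraints, and $J_1(\gamma)\le d^*+2MTG'/a+G'$. Let $G'$ decrease to $G$.
\end{proof}

\begin{remark}
\rm The number $D$ enters the proof only through Proposition \ref{prop:g}. This has two consequences. First, Theorem \ref{th:main} holds for discrete-time problems with $T$ stages, with $h=1$ and $\delta\ge\max\{D,2M\}$. Second, suppose that there are no state constraints and that $f$ and $L$ are bounded and uniformly Lipschitz in $x$, as in \cite{Guigue}. Then $v$ is uniformly Lipschitz in $x$, and two continuations at $t$ are $O(h)$ apart at time $t+h$. Property (c) therefore holds for small $h$, whatever $D$ is. In this case, $D$ may be replaced by the smaller number
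\[
\sup_t\ \sup_{x,x'\in X(t)}\ \min_{e\in\R^p}\ \max_{\lambda\in\Lambda}|v(t,x,\lambda)-v(t,x',\lambda)-\lambda\cdot e| ,
\]
which compares the convexified Pareto optimal sets only up to translation.
\end{remark}

\section{Long horizons}\label{s:long}

\subsection{Autonomous problems}

Assume that $f$, $L$, and $\Omega$ do not depend on time, and that from every $x\in\Omega$ some trajectory remains in $\Omega$ for all time. Let $Y_t(x)$ and $v_t(x,\lambda)$ be the objective space and the weighted value for the horizon $t$ and the initial state $x$. Let $W$ be a nonempty compact convex subset of the ball of radius $M$, and set $c(\lambda)=\min_{w\in W}\lambda\cdot w$. We suppose that, for a positive nondecreasing function $\nu$,
\begin{equation}\label{eq:erg}
|v_t(x,\lambda)-t\,c(\lambda)|\le\nu(t),\qquad t>0,\ x\in\Omega,\ \lambda\in\Lambda .
\end{equation}
This condition on the weighted problems is necessary for the estimate $d_H(Y_t(x)+P,tW+P)\le\nu(t)$. It implies $D\le2\nu(T)$, so Theorem \ref{th:main} gives a converse up to a logarithm. Here the restart times can also be fixed in advance. This gives a simpler argument and a more precise bound.

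\begin{theorem}\label{th:aut}
Under the assumptions of this subsection, for all $T\ge1$ and $x\in\Omega$,
\[
d_H\big(Y_T(x)+P,\ TW+P\big)\le\max\Big\{\nu(T),\ 2M+2(p+1)^2\int_{1/2}^T\frac{\nu(s)}{s}\,ds\Big\}.
\]
\end{theorem}

\begin{proof}
By (\ref{eq:dist}) and (\ref{eq:erg}), every element of $Y_T(x)$ is within $\nu(T)$ of $TW+P$.

Conversely, let $w\in W$. We build a process block by block. Let $\tau$ be the remaining time, $x'$ the current state, and $r$ the vector $Tw$ minus the cost already incurred. We maintain the inequality
\begin{equation}\label{eq:inv}
\tau c(\lambda)\le\lambda\cdot r+\epsilon,\qquad\lambda\in\Lambda ,
\end{equation}
which holds initially with $\epsilon=0$.

Suppose that $\tau>1$, and put $t=\tau/(p+1)$. By (\ref{eq:erg}), (\ref{eq:inv}), and the minimax theorem, some $\bar y\in\co(\cl\,Y_t(x'))$ satisfies
\[
\lambda\cdot\bar y\le\frac{\lambda\cdot r+\epsilon}{p+1}+\nu(t),\qquad\lambda\in\Lambda .
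\]
Write $\bar y$ as a convex combination of $p+1$ points of $\cl\,Y_t(x')$. One of them, say $y_1$, has a coefficient at least $1/(p+1)$. The quantity $\lambda\cdot y-tc(\lambda)+\nu(t)$ is nonnegative for all $y\in\cl\,Y_t(x')$. Hence
\begin{align*}
\lambda\cdot y_1-tc(\lambda)+\nu(t)&\le(p+1)\big(\lambda\cdot\bar y-tc(\lambda)+\nu(t)\big)\\
&\le\lambda\cdot r+\epsilon-\tau c(\lambda)+2(p+1)\nu(t).
\end{align*}
Follow for a time $t$ a trajectory whose cost is within $\nu(t)$ of $y_1$. Then (\ref{eq:inv}) holds for the remaining time $\tau-t$, with $\epsilon$ increased by $2(p+1)\nu(t)$. Since $t\le\tau-t$ and $\log(\tau/(\tau-t))\ge1/(p+1)$, this increase is at most $2(p+1)^2\int_{\tau-t}^{\tau}\nu(s)s^{-1}ds$. Note that $\tau-t>1/2$.

Once $\tau\le1$, complete the process arbitrarily. Since $c\ge-M$ on $\Lambda$, inequality (\ref{eq:inv}) gives $\lambda\cdot(J(\gamma)-Tw)\le\epsilon+2M$ for all $\lambda\in\Lambda$. We conclude by (\ref{eq:dist}).
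\end{proof}

Thus, if the averaged weighted values converge uniformly to $c$ at the rate $T^{-\alpha}$, with $0<\alpha<1$, then the sets $Y_T(x)/T+P$ converge at the same rate. For $\alpha=1$, they converge at the rate $(\log T)/T$. We show in \S\ref{s:ex} that this last rate cannot be improved.

\subsection{Controllable problems}

For comparison, we show that the logarithm disappears when one can return to a prescribed arc. The proof adapts the cutting argument of \cite{Burago,TY}. We are again in the setting of \S\ref{s:P}.

\begin{proposition}\label{prop:track}
Suppose that, for every $t$ and all processes $\gamma,\gamma'$, there is a continuation $\gamma''$ of $\gamma$ at $t$ such that $\|J(t,s;\gamma'')-J(t,s;\gamma')\|\le D'$ for all $s\in[t,T]$. Then $G\le2p\lceil\log_2(p+1)\rceil D'$.
\end{proposition}

\begin{proof}
The Hobby--Rice theorem \cite{HR} states that, for an integrable function $\varph\relax$ from $[0,T]$ to $\R^p$, there are $0=t_0\le\dots\le t_{p+1}=T$ such that the alternating sum of its integrals over the intervals $[t_j,t_{j+1}]$ is zero. Apply it to the difference of the running costs of two processes $\gamma$ and $\gamma'$. Follow $\gamma$ on the first interval, and use the hypothesis to track $\gamma'$ and $\gamma$ alternately on the others. The resulting cost is within $pD'$ of $(J(\gamma)+J(\gamma'))/2$. Hence $F=\dist(\cdot,Y)$ satisfies
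\[
F\big((a+b)/2\big)\le\big(F(a)+F(b)\big)/2+pD',\qquad a,b\in\R^p .
\]
Fix $a,b$, and let $e(\theta)=F((1-\theta)a+\theta b)-(1-\theta)F(a)-\theta F(b)$ for $\theta\in[0,1]$. By symmetry, we may assume that $e$ is maximal at some $\theta\le1/2$. Then $e(\theta)\le e(2\theta)/2+pD'$, so $\max e\le2pD'$. By induction, $F\le2pkD'$ at every convex combination of $2^k$ points of $Y$. Carath\'eodory's theorem completes the proof.
\end{proof}

The hypothesis holds with $D'=2M\tau_0$ if every state of $X(t)$ can be steered, within the constraints, to every state of $X(t+\tau_0)$ whenever $t+\tau_0\le T$.

\section{Examples}\label{s:ex}

In this section, we prove that the logarithms in Theorems \ref{th:main} and \ref{th:aut} are necessary. We use the supremum norm and $P=\R^p_+$.

\subsection{Description}

Let $n=2$ and $U=[-1,1]$, with no state constraint. Define
\[
\chi(x_1)=\max\{0,\min\{1,3-|x_1|\}\},\qquad\kappa(x_2)=\max\{0,\min\{x_2,\tfrac12-x_2\}\},
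\]
and the penalty $\pi(x,u)=\max\{0,\kappa(x_2)-(u+x_1)^2\}$. The dynamics and the running cost are
\begin{equation}\label{eq:ex}
\begin{gathered}
\dot x_1=\chi(x_1)\kappa(x_2)(u+x_1),\qquad\dot x_2=x_2\kappa(x_2),\\
L=(u^2+\pi+u,\ u^2+\pi-u).
\end{gathered}
\end{equation}
These data are autonomous, bounded, and Lipschitz, with $M=9/4$. The dynamics are affine in $u$, and both costs are convex in $u$. The rectangle $[-3,3]\times[0,1/2]$ is invariant. Observe that once $|x_1|\ge2$, this inequality persists and $\pi$ vanishes.

For $p\ge2$ and $T\ge e^4$, put $k=\lfloor p/2\rfloor$ and $b=k^2\log T$. Problem $(\mathrm{E}_p)$ consists of $k$ copies of the state of (\ref{eq:ex}), each starting at $(0,1/(T/k+b))$. The $j$th copy evolves during the $j$th of $k$ equal subintervals of $[0,T]$, and is frozen at other times. During that subinterval, every component of the running cost is $u^2+\pi$, evaluated on the $j$th copy. In addition, $u$ is added to component $2j-1$ and subtracted from component $2j$. In particular, $(\mathrm{E}_2)$ is the autonomous system (\ref{eq:ex}) with $x_0=(0,1/(T+\log T))$.

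\subsection{Results}

\begin{proposition}\label{prop:exD}
For the system \emph{(\ref{eq:ex})}, let $\lambda\in\R^2_+$ with $\lambda_1+\lambda_2=1$, and put $w=(\lambda_2-\lambda_1)/2$. Then
\[
0\le v_t(x,\lambda)+tw^2\le2\qquad\text{for all }t>0\text{ and }x\in\R^2 .
\]
\end{proposition}

\begin{proof}
We have $\lambda\cdot L+w^2=(u-w)^2+\pi\ge0$, which gives the first inequality. For the second, we find a control for which the integral of $(u-w)^2+\pi$ over $[0,\infty)$ is at most $1+\log2$. Let $a=x_2(0)$. There are three cases.
\begin{itemize}
\item If $a\notin(0,1/2)$, then $\pi=0$ at all times, and we take $u=w$.
\item If $1/4\le a<1/2$, take $u=w$. Then $\int\pi\le\int\kappa(x_2)=\int\dot x_2/x_2\le\log2$.
\item If $0<a<1/4$, then $\dot x_2=x_2^2$ until $x_2$ reaches $1/4$, which happens before time $1/a$. During this phase, use a constant control $u$ with $|u-w|\le\sqrt a$ and $|u+x_1(0)|\ge\sqrt a$. One of $w\pm\sqrt a$ is suitable, and both belong to $U$. As long as $|x_1|\le2$, the ratio $(u+x_1)/x_2$ is constant, so $(u+x_1)^2\ge x_2^2/a\ge x_2$. Hence $\pi=0$ throughout the phase, which contributes at most $1$. We then continue as in the second case.
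\end{itemize}
\end{proof}

\begin{theorem}\label{th:low}
Problem $(\mathrm{E}_p)$ has $M=9/4$, $D\le2$, and
\[
G\ge k\Big(\log\frac{T}{k^3\log T}-1\Big),\qquad k=\lfloor p/2\rfloor .
\]
In particular, $G\ge\log T-\log\log T-1$ for the autonomous problem $(\mathrm{E}_2)$.
\end{theorem}

\begin{proof}
Let $\lambda\in\R^p_+$ have sum one. At any time, the weighted value is the sum of the values of the current copy and of the later copies. The later copies are in their initial states, whatever the past. For the current copy $j$, the weighted running cost is $u^2+\pi+(\lambda_{2j-1}-\lambda_{2j})u$, to which Proposition \ref{prop:exD} applies. By homogeneity in $\lambda$, we get $D\le2$.

In each copy, $x_2\le1/b\le1/4$ at all times. As in the third case above, the two constant controls $\pm(T/k+b)^{-1/2}$ incur no penalty. The midpoint $z$ of their costs belongs to $\co\,Y$, and all its components equal $T/(T/k+b)<k$.

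Now take any process. Consider the $j$th copy in its own time $t\in[0,T/k]$, so that $x_2(t)=1/(T/k+b-t)$. Put $y(t)=\int_0^tu$ and $\xi=x_2y$. Then $\xi(0)=0$ and $\dot\xi=x_2(u+\xi)$. Hence $\xi=x_1$ until $|x_1|$ reaches $2$, and $|\xi|\ge2$ afterward. In both cases $\pi\ge x_2-(u+\xi)^2$. Since
\[
\frac{d}{dt}(x_2y^2)=\xi^2+2\xi u=(u+\xi)^2-u^2,
\]
we obtain $u^2+\pi\ge x_2-\frac{d}{dt}(x_2y^2)$. Writing $y_j=y(T/k)$, we deduce
\[
A_j:=\int_0^{T/k}(u^2+\pi)\,dt\ge\log\frac{T}{kb}-\frac{y_j^2}{b}.
\]
The largest component of the total cost is $\sum_jA_j+\max_j|y_j|$. If $\max_j|y_j|\le b/k$, then $\sum_jy_j^2/b\le\max_j|y_j|$, so this component is at least $k\log(T/(kb))$. Otherwise, since $A_j\ge0$, it exceeds $b/k=k\log T$, which is larger still. Comparing with $z$ gives the result.
\end{proof}

\subsection{Discussion}

Theorems \ref{th:main} and \ref{th:low} show that, for fixed $p\ge2$, the largest gap among problems with $M\le9/4$ and $D\le2$ has the exact order $\log T$.

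By Proposition \ref{prop:exD}, the system (\ref{eq:ex}) satisfies (\ref{eq:erg}) with $\nu=2$ and
\[
W=\co\{(w^2+w,\,w^2-w):\ |w|\le1/2\}.
\]
This set contains $0$. For the initial state of $(\mathrm{E}_2)$, the last proof gives $\dist(0,Y_T(x_0)+P)\ge\log T-\log\log T$. The uniform rate $(\log T)/T$ in Theorem \ref{th:aut} is therefore optimal, even on a compact invariant set in the plane.

The example works as follows. To balance the two objectives, the integral of $u$ must end near zero. When a time $\tau$ remains, the penalty applies to the controls that would bring this integral to within about $\sqrt\tau$ of zero if they were held constant. A weighted problem escapes the penalty by aiming slightly to one side, once and for all. A balanced process must keep correcting its aim or pay the penalty, and it loses $d\tau/\tau$ either way. A similar harmonic sum, caused there by randomness, appears in online knapsack problems \cite{Lueker}.

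\section{Conclusion}\label{s:con}

The nonconvexity of $V+P$ is bounded, up to a logarithm and a polynomial in $p$, by the dependence of the weighted value functions on the state. The logarithm is necessary in general, and it can be removed under uniform controllability. When the oscillation $D$ is small, restarting the weighting method is enough to approximate the Pareto optimal set. As in \cite{Guigue}, the approximation concerns the sets of dominated costs, and not the Hausdorff distance between the Pareto optimal sets themselves. When $D$ is comparable with $MT$, our bound gives no information, and methods such as those of \cite{Guigue,KV,DZ} are still needed. It remains open whether the factor $p^4$ in (\ref{eq:intro}) can be replaced by a constant multiple of $p$.

\end{document}
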